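# A Sharp Margin-based Multiclass Generalization Bound via Geometric Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric complexity of a neural network is the mean squared norm of its input Jacobian. Munn, Dherin and Gonzalvo (2024a) stated a margin bound in terms of this quantity for all input distributions satisfying a Poincaré inequality. We show that their bound is false in every dimension, and we determine what should replace it.

The new bound involves a truncated sum of higher Poincaré constants of the data. It has explicit constants and depends on neither the architecture nor the mean of the logits. For Lipschitz networks it is also independent of the number of classes. A matching lower bound gives the exact order of the worst-case generalization gap. For log-concave data in dimension at least three, geometric complexity replaces two powers of the Lipschitz constant in the known sample complexity.

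## 1. Introduction

A complexity measure that depends only on the function a network computes could explain generalization without reference to width or depth. One candidate is the geometric complexity $\mathrm{GC}(f,\mu)=\mathbb E_\mu\|\nabla f\|_F^2$. Common training heuristics reduce it (Dherin et al., 2022), and a closely related quantity tracks test error in experiments (Novak et al., 2018).

Theorem 1.1 of Munn et al. (2024a) offers a theoretical counterpart. Suppose that the input distribution $\mu$ has Poincaré constant $\rho$. The theorem asserts that, with probability $1-\delta$ over $m$ examples, all $\gamma>0$ and all $f:\mathbb R^d\to\mathbb R^k$ with $\mathrm{GC}(f,\mu)\le a_1$ and $\|\mathbb E_\mu f\|\le a_2$ obey

$$
\mathcal R(f)\le\widehat{\mathcal R}_\gamma(f)+\frac{36\,(a_2+\sqrt{a_1\rho/\delta})\sqrt{k\pi}}{\gamma m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{1}
$$

Here $\mathcal R$ is the test error and $\widehat{\mathcal R}_\gamma$ is the empirical margin loss.

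Inequality (1) cannot be strengthened as it stands, because it is false. For $d\ge2$ its hypotheses imply no vanishing bound on the gap at all. We therefore ask for the best valid bound of this kind.

### 1.1 Contributions

- We disprove (1) for $d\ge2$ (Proposition 3.3) and for $d=1$ (Proposition 4.6).
- For $d=1$ we prove the optimal bound with no additional hypothesis (Theorem 4.2).
- For general $d$ we prove Theorem 1.1. It uses one additional length scale, which enters through either the Lipschitz constant or the training margin. It does not require a global Poincaré inequality.
- We prove that this bound has the optimal order in all parameters except $d$ (Theorem 1.2). For $d\ge3$ its rate is attained, up to logarithms, already by Gaussian inputs (Proposition 4.6).

The bound uses the *higher Poincaré constants* $\infty=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$ of Definition 3.1. These play the role of reciprocal eigenvalues of the Laplacian of the data distribution. A Poincaré inequality with constant $\rho$ gives $\rho_j\le\rho$ for all $j\ge1$.

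**Theorem 1.1.** *Fix $a,\lambda>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put $r=1/(8\lambda)$. Let $K\subset\mathbb R^d$ have $\mu(K)\ge1-1/m$ and admit a partition into $n$ Borel sets of diameter at most $r$. For $N\ge1$ define*

$$
\Psi_N=\sum_{j=0}^{N-1}\min\{\epsilon,\,a\rho_j(\mu,K)\},\qquad
\Delta_N=17\sqrt{\frac{\Psi_N}{m}}+\sqrt{\frac{2\epsilon\log(1/\delta)}{m}}+\frac{1+2\log(1/\delta)}{m}.
$$

*Each of the following holds with probability at least $1-\delta$, simultaneously for all $\gamma>0$ and all networks with $\mathrm{GC}(f,\mu)\le a\gamma^2$.*

*(a) If $\mathrm{Lip}(f)\le\lambda\gamma$, then*
$$\min\{\mathcal R(f),\epsilon\}\le\widehat{\mathcal R}_\gamma(f)+\Delta_n.$$

*(b) With no condition on $\mathrm{Lip}(f)$,*
$$\min\{\mathcal R(f),\epsilon\}\le\widehat{\mathcal R}_{\gamma,r}(f)+\Delta_{kn},$$
*where $\widehat{\mathcal R}_{\gamma,r}$ demands the margin on the ball of radius $r$ around each training input.*

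The choice $\epsilon=1$ gives an ordinary margin bound. Smaller values give faster rates for accurate classifiers, since the minimum equals $\mathcal R(f)$ whenever the right side is below $\epsilon$.

To state optimality, define the expected worst-case gap of a data distribution $P$ by

$$
\Gamma(P)=\mathbb E\sup_{f,\gamma}\big(\min\{\mathcal R(f),\epsilon\}-\widehat{\mathcal R}_\gamma(f)\big)_+,
$$

where the supremum is over $\mathrm{GC}(f,\mu)\le a\gamma^2$ and $\mathrm{Lip}(f)\le\lambda\gamma$.

**Theorem 1.2.** *Let $d,k,m\ge2$, $a>0$, $\lambda\ge1$ and $\epsilon\in(0,1]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be any real sequence with $\sigma_j\ge j^{-2/d}$, and put $\sigma_0=\infty$. Let $P$ range over distributions with inputs in $[0,1]^d$ and $\rho_j(\mu)\le\sigma_j$ for all $j$. Then*

$$
\sup_P\Gamma(P)\asymp\min\Bigg\{\epsilon,\ \sqrt{\frac1m\sum_{0\le j<\lambda^d}\min\{\epsilon,a\sigma_j\}}\Bigg\},
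$$

*with constants depending only on $d$. ReLU networks suffice for the lower bound.*

For $\epsilon=1$ and $1\le a\le\lambda^2$, our results give the following exact orders on the unit cube, each capped at $1$.

| Assumption | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Poincaré constant at most $1$ | $a^{1/4}/\sqrt m$ | $\sqrt{\lambda^2/m}$ | $\sqrt{\lambda^d/m}$ |
| $\rho_j\le j^{-2/d}$ | $a^{1/4}/\sqrt m$ | $\sqrt{a\log(e\lambda^2/a)/m}$ | $\sqrt{a\lambda^{d-2}/m}$ |

Every log-concave distribution on the cube satisfies the second assumption up to a factor depending on $d$.

## 2. Related Work

**Bounds that ignore the architecture.** Margin bounds for Lipschitz classifiers were developed by von Luxburg and Bousquet (2004). The closest valid multiclass result we know is due to Kontorovich and Weiss (2014). In doubling dimension $d$ their gap has order

$$\min\Big\{\lambda(\log k/m)^{1/(d+1)},\ \sqrt{\lambda^d\log k/m}\Big\}.$$

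Since $\Psi_n\le n$, Theorem 1.1 recovers this bound for the margin loss on the cube, without $\log k$. In the second row of the table, with $d\ge3$, it gains a further factor $\sqrt a/\lambda$. We borrow their observation that only one class can have positive margin at a point.

Ashlagi et al. (2021) and Hanneke et al. (2023) replace the Lipschitz constant by an average of the slope $\sup_{x'}|f(x)-f(x')|/\|x-x'\|$, a nonlocal quantity that geometric complexity does not control. Munn et al. (2024b) study the nearest-mean classifier of a given feature map. Bounds through weight norms (Bartlett et al., 2017) use the architecture and are not comparable with ours.

**Spectral bounds.** Truncated eigenvalue sums govern local Rademacher averages of kernel classes (Mendelson, 2002). We use that ellipsoid calculation, together with the rescaling device of Bartlett et al. (2005). Johnson and Zhang (2007) prove multiclass transductive bounds for Laplacian regularization on a finite graph. These results do not apply directly here, because the Dirichlet energy does not control point evaluations when $d\ge2$.

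**Interpolation with small energy.** Nadler et al. (2009) observed that narrow spikes fit data with negligible Dirichlet energy, and Bubeck and Sellke (2021) make a related remark. Proposition 3.3 applies this known mechanism to (1). The distributions in Theorem 1.2 adapt the double-porosity media of homogenization theory (Arbogast et al., 1990). Their analysis uses the extension argument of Cioranescu and Saint Jean Paulin (1979).

## 3. Background and Notation

### 3.1 Preliminaries

The sample consists of $m\ge2$ independent draws $(x_i,y_i)$ from a law $P$ on $\mathbb R^d\times[k]$, where $k\ge2$. The input marginal $\mu$ is absolutely continuous. We write $Ph$ and $P_mh$ for population and sample averages, and $\mathbf e_y$ for the standard basis of $\mathbb R^k$. Expectations of suprema are outer expectations where necessary.

A *network* is any locally Lipschitz map $f:\mathbb R^d\to\mathbb R^k$, and $\mathrm{Lip}(f)$ is the largest Lipschitz constant of its coordinates. The margin operator $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$ satisfies

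$$
|\mathcal M(v,y)-\mathcal M(v',y)|\le\min\{\sqrt2\|v-v'\|_2,\ 2\|v-v'\|_\infty\}.\tag{2}
$$

We put $\mathcal R(f)=P[\mathcal M(f(x),y)\le0]$ and

$$
\widehat{\mathcal R}_{\gamma,r}(f)=\frac1m\#\Big\{i:\min_{\|x-x_i\|\le r}\mathcal M(f(x),y_i)\le\gamma\Big\},\qquad
\widehat{\mathcal R}_\gamma=\widehat{\mathcal R}_{\gamma,0}.
$$

Ties thus count as errors, but none of our lower bounds relies on ties.

### 3.2 The Poincaré Inequality

Let $\mathcal E(u)=\int\|\nabla u\|^2d\mu$, and let $\mathcal U$ be the space of bounded, locally Lipschitz functions with $\mathcal E(u)<\infty$. The measure $\mu$ satisfies $\mathrm{PI}(\rho)$ if $\mathrm{Var}_\mu(u)\le\rho\,\mathcal E(u)$ on $\mathcal U$. This says that constants approximate functions of small energy. We allow larger approximating spaces, as in the definition of Kolmogorov widths.

**Definition 3.1.** For a Borel set $K$ and $j\ge1$, let $\rho_j(\mu,K)$ be the infimum of all $c>0$ for which some subspace $V\subset L^2(\mu|_K)$ of dimension at most $j$ satisfies

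$$
\inf_{v\in V}\int_K(u-v)^2d\mu\le c\,\mathcal E(u)\qquad\text{for all }u\in\mathcal U.
$$

Set $\rho_0=\infty$ and $\rho_j(\mu)=\rho_j(\mu,\mathbb R^d)$.

Constants have zero energy, so $V$ must contain them. Hence $\rho_1(\mu)$ is the usual Poincaré constant.

**Proposition 3.2.** *If $\mu$ is a mixture of $M$ log-concave distributions and $K$ is a ball of radius $B$, then $\rho_{Mj}(\mu,K)\le4B^2j^{-2/d}$ for all $j\ge1$.*

The proof is in Appendix A. This covers Gaussians, Gaussian mixtures and uniform distributions on convex bodies.

### 3.3 Geometric Complexity

We use the population quantity $\mathrm{GC}(f,\mu)$ throughout. By itself it does not prevent memorization.

**Proposition 3.3.** *Let $d\ge2$, let $\mu$ have a bounded density, and let $\eta\in(0,1)$. For any label distribution, almost surely there is a ReLU network with*

$$
\mathrm{GC}(f,\mu)\le\eta,\qquad\|\mathbb E_\mu f\|\le\eta,\qquad\widehat{\mathcal R}_1(f)=0,\qquad\mathcal R(f)\ge1-\tfrac1k-\eta.
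$$

The proof is in Appendix A. Taking $\mu$ Gaussian, $\eta=1/4$ and $m$ large contradicts (1).

The error lies in Lemmas 4.1 and 4.3 of Munn et al. (2024a). Their proofs cover a set of individual outputs in $\mathbb R^k$. Dudley's integral requires a cover of the vectors $(f(x_1),\dots,f(x_m))\in\mathbb R^{mk}$.

### 3.4 Covering Numbers

We only need to cover the input space. An $s$-separated subset of a ball of radius $B$ has at most $(1+2B/s)^d$ points. The Voronoi cells of a maximal such subset divide the ball into convex pieces of diameter at most $2s$. Thus, for a ball $K$, Theorem 1.1 applies with

$$
n\le(1+32B\lambda)^d.\tag{3}
$$

Under $\mathrm{PI}(\rho)$, every $1$-Lipschitz function $F$ satisfies $\mu(F\ge\mathbb EF+t)\le3e^{-t/\sqrt\rho}$ (Bobkov and Ledoux, 1997). The function $F(x)=\|x-\mathbb Ex\|$ has mean at most $\sqrt{d\rho}$. Hence a ball of radius

$$
B=\sqrt\rho\,(\sqrt d+\log3m)\tag{4}
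$$

has mass at least $1-1/m$.

## 4. Main Results

The upper bound is proved in three steps. **Step 1** turns the network into a vector of class scores whose total energy is bounded independently of $k$. **Step 2** averages the scores over cells and places the averages in an ellipsoid determined by the $\rho_j$. **Step 3** bounds the empirical process on this ellipsoid at error level $\epsilon$.

For Step 1, define

$$
\mathcal G=\Big\{g\in\mathcal U^k:\ g_y\ge0,\ \sum_yg_y\le1,\ \sum_y\mathcal E(g_y)\le8a\Big\}.
$$

Let $\varphi(t)=\min\{1,(2t-\frac12)_+\}$. This function is $0$ for $t\le\frac14$ and $1$ for $t\ge\frac34$.

**Lemma 4.1.** *If $\mathrm{GC}(f,\mu)\le a\gamma^2$, then $g_y(x)=\varphi(\mathcal M(f(x),y)/\gamma)$ defines an element of $\mathcal G$.*

*Proof.* At each $x$, at most one $g_y$ is positive, so $\sum_yg_y\le1$. At almost every $x$, the map $f$ and all the $g_y$ are differentiable. A coordinate that vanishes at such a point is at its minimum and has zero gradient. By (2), the remaining coordinate has gradient norm at most $2\sqrt2\|\nabla f\|_F/\gamma$. Squaring and integrating proves the claim. ∎

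### 4.1 The case $d=1$

On the line, energy controls point values, so no averaging is needed.

**Theorem 4.2.** *Let $d=1$, let $\mu$ satisfy $\mathrm{PI}(\rho)$, and fix $a>0$. With probability at least $1-\delta$, all $\gamma>0$ and all networks with $\mathrm{GC}(f,\mu)\le a\gamma^2$ satisfy*

$$
\mathcal R(f)\le\widehat{\mathcal R}_\gamma(f)+\frac{20(1+a\rho)^{1/4}}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

The proof is in Appendix B.

### 4.2 The case $d>1$

The argument below is valid for all $d$. Let $U_1,\dots,U_N\subset K\times[k]$ be disjoint events of positive probability, with union $U$. Define

$$
\Pi u=\sum_i\mathbb E[u(x)\mid U_i]\,\mathbf 1_{U_i}.
$$

By Jensen's inequality, $\Pi$ is a contraction from $L^2(\mu|_K)$ to $L^2(P)$. Write $\rho_j=\rho_j(\mu,K)$, with $1/\infty=0$.

**Lemma 4.3.** *The space $\Pi\mathcal U$ has an orthonormal basis $\phi_0,\dots,\phi_{N'-1}$, with $N'\le N$, such that $\rho_j>0$ for $j<N'$ and*

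$$
\sum_{j<N'}\frac{\langle\Pi u,\phi_j\rangle^2}{\rho_j}\le\mathcal E(u)\qquad\text{for all }u\in\mathcal U.
$$

*Proof.* Put $q(v)=\inf\{\mathcal E(u):u\in\mathcal U,\ \Pi u=v\}$. The parallelogram law passes to quotient seminorms, so $q$ is a nonnegative quadratic form on $\Pi\mathcal U$. Diagonalize it in an orthonormal basis $(\phi_j)$, with eigenvalues $0\le\nu_0\le\nu_1\le\cdots$.

Suppose $\rho_j<c<\infty$, and take $V$ from Definition 3.1. Since $\dim\Pi V\le j$, some unit vector $v\in\mathrm{span}(\phi_0,\dots,\phi_j)$ is orthogonal to $\Pi V$. Whenever $\Pi u=v$,

$$
1=\mathrm{dist}(v,\Pi V)^2\le\mathrm{dist}(u,V)^2\le c\,\mathcal E(u).
$$

Hence $1\le c\,q(v)\le c\,\nu_j$. It follows that $\rho_j>0$ and $\nu_j\ge1/\rho_j$. The sum in the statement is therefore at most $q(\Pi u)\le\mathcal E(u)$. ∎

For $g\in\mathcal G$ and $z=(x,y)$, define a loss and a rescaling factor by

$$
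h_g(z)=\mathbf 1_U(z)-(\Pi g_y)(z)\in[0,1],\qquad\theta_g=\frac{\epsilon}{\max\{\epsilon,Ph_g\}}.
$$

**Lemma 4.4.** $\ \mathbb E\sup_{g\in\mathcal G}|(P-P_m)(\theta_gh_g)|\le8.1\sqrt{\Psi_N/m}$.

*Proof.* Fix $g^0\in\mathcal G$ with $Ph_{g^0}\le\inf_gPh_g+\epsilon$. For every $g\in\mathcal G$,

$$
\theta_g\le1,\qquad\theta_gPh_g\le\epsilon,\qquad\theta_gPh_{g^0}\le2\epsilon.\tag{5}
$$

Put $w_l=\theta_g\Pi(g_l-g^0_l)$ for $l\in[k]$. Then $\theta_gh_g(z)=\theta_gh_{g^0}(z)-w_y(z)$. Since $\mathrm{Var}(h_{g^0})\le Ph_{g^0}$, the first term contributes at most $\sqrt{2\epsilon/m}$ to the expected supremum.

For $z=(x,y)\in U$, the vector $\Pi g(z)$ has nonnegative entries with sum at most $1$, and its $y$-th entry is $1-h_g(z)$. Thus

$$\|\Pi g(z)-\mathbf e_y\|^2\le2h_g(z)^2\le2h_g(z).$$

The same holds for $g^0$, so (5) gives

$$
\sum_l\|w_l\|_{L^2(P)}^2\le4\theta_g^2(Ph_g+Ph_{g^0})\le12\epsilon.
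$$

Expand $w_l=\sum_jc_{jl}\phi_j$. Lemma 4.3 gives

$$\sum_{j,l}\frac{c_{jl}^2}{\rho_j}\le\sum_l\mathcal E(g_l-g_l^0)\le32a.$$

With $t_j=\min\{\epsilon,a\rho_j\}$, the last two displays imply $\sum_{j,l}c_{jl}^2/t_j\le44$.

The variables $\xi_{jl}=(P-P_m)(\phi_j\mathbf 1_{y=l})$ do not depend on $g$, and $\sum_l\mathbb E\xi_{jl}^2\le P\phi_j^2/m=1/m$. By the Cauchy–Schwarz and Jensen inequalities, the second term contributes

$$
\mathbb E\sup_g\Big|\sum_{j,l}c_{jl}\xi_{jl}\Big|\le\Big(44\sum_{j,l}t_j\,\mathbb E\xi_{jl}^2\Big)^{1/2}\le\sqrt{\frac{44\Psi_N}{m}}.
$$

Finally, $\epsilon\le\Psi_N$ and $\sqrt2+\sqrt{44}<8.1$. ∎

Appendix C deduces Theorem 1.1 from these lemmas. The quantity $\Psi_n$ is easy to estimate.

**Corollary 4.5.** *Let $K$ be a ball of radius $B$ and mass at least $1-1/m$, and take $n$ as in (3).*

*(i) Under $\mathrm{PI}(\rho)$, one may take $B$ from (4), and*
$$\Psi_n\le\epsilon+(1+32B\lambda)^d\min\{\epsilon,a\rho\}.$$

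*(ii) For a mixture of $M$ log-concave distributions,*

$$
\Psi_n\le M\epsilon+\begin{cases}4MaB^2\big(1+2\log(1+32B\lambda)\big),&d=2,\\[2pt]12M^{2/d}aB^2(1+32B\lambda)^{d-2},&d\ge3.\end{cases}
$$

*Proof.* For (i), use $\rho_j\le\rho$. For (ii), group the indices into blocks of length $M$ and apply Proposition 3.2. The sum $\sum_{1\le j\le n/M}j^{-2/d}$ is at most $1+\log n$ for $d=2$, and at most $3(n/M)^{1-2/d}$ for $d\ge3$. ∎

A rate of $1/m$ does hold for networks with $\widehat{\mathcal R}_\gamma(f)=0$, though with a different numerator from (1). Use $\Psi_n\le n\epsilon$ in Theorem 1.1(a), and take $\epsilon$ to be a large multiple of $(n+\log(1/\delta))/m$. This gives $\mathcal R(f)=O((n+\log(1/\delta))/m)$.

### 4.3 Lower bounds

Theorem 1.2 is proved in Appendix D. The construction surrounds small regions of the input space by thin layers of probability mass, across which a network can change its prediction cheaply. The same method applies to two standard distributions.

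**Proposition 4.6.** *Let $\epsilon=1$ and $1\le a\le\lambda^2$. In each case below, some label distribution gives the stated bound.*

*(i) If $\mu$ is uniform on $[0,1]$, then $\Gamma(P)\ge c\min\{1,a^{1/4}/\sqrt m\}$ for an absolute $c>0$. Moreover, (1) fails for this $\mu$.*

*(ii) If $\mu=N(0,I_d)$ with $d\ge3$, and $a\lambda^{d-2}\le m$, then*
$$\Gamma(P)\ge c_d\,(\log em)^{-d/2}\sqrt{a\lambda^{d-2}/m}.$$

Part (i) matches Theorem 4.2. Part (ii) matches Corollary 4.5(ii) up to powers of $\log m$.

## 5. Discussion and Conclusion

Geometric complexity and a Poincaré inequality are enough for a uniform margin bound only in dimension one. In higher dimensions a length scale must be added, and the value of geometric complexity then depends on the higher Poincaré constants. If only the first constant is known and $a\rho\ge1$, it gives no worst-case gain over a Lipschitz bound. If the constants decay like $j^{-2/d}$ and $d\ge3$, it reduces the sample complexity from $\lambda^d$ to $a\lambda^{d-2}$.

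Theorem 1.2 is a worst-case statement, and individual distributions may have smaller gaps. Its exponential dependence on $d$ is nevertheless present for Gaussian inputs. A dimension-free explanation of the observed link between geometric complexity and test error must therefore use further information about the data, the network or the training procedure.

## Appendix A. Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Put $s=3Bj^{-1/d}$. The ball $K$ splits into at most $j$ convex cells of diameter at most $2s$. For $s\le B$ this follows from Section 3.4, and for $s>B$ one cell suffices.

We use the weighted Payne–Weinberger inequality (Ferone et al., 2012): a log-concave distribution on a convex set of diameter $D$ satisfies $\mathrm{PI}(D^2/\pi^2)$.

Write $\mu=\sum_{i=1}^M\mu_i$, with the mixture weights absorbed into the $\mu_i$, and let $\omega_i=d\mu_i/d\mu$. Let $u_{iQ}$ be the $\mu_i$-average of $u$ on the cell $Q$, taken to be zero if $\mu_i(Q)=0$. The function $v=\sum_{i,Q}u_{iQ}\,\omega_i\mathbf 1_Q$ lies in a fixed space of dimension at most $Mj$. Since $\sum_i\omega_i=1$, Jensen's inequality gives

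$$
\int_K(u-v)^2d\mu\le\sum_{i,Q}\int_Q(u-u_{iQ})^2d\mu_i\le\frac{4s^2}{\pi^2}\mathcal E(u)\le4B^2j^{-2/d}\mathcal E(u).\qquad∎
$$

*Proof of Proposition 3.3.* For $0<s\le1$ and an integer $J\ge1$, let

$$
b(x)=\frac1J\sum_{l=1}^J\min\big\{1,(2-2^l\|x\|_\infty/s)_+\big\}.
$$

This function is computed by a ReLU network. It equals $1$ near the origin and vanishes for $\|x\|_\infty\ge s$.

The gradients of the summands have essentially disjoint supports. The $l$-th gradient has norm $2^l/s$ on a set of volume at most $(4s2^{-l})^d$. As $d\ge2$, it follows that $\int\|\nabla b\|^2dx\le4^d/J$.

Let $y_0$ be a least likely label, and set

$$
f(x)=\frac\eta2\mathbf e_{y_0}+2\sum_{i=1}^m b(x-x_i)\,\mathbf e_{y_i}.
$$

The $x_i$ are almost surely distinct. Choose $s$ so that the supports of the $m$ spikes are disjoint and have total mass at most $\eta/4$. Then $\|\mathbb E_\mu f\|\le\eta$, and every training margin exceeds $1$. Outside these supports $f$ predicts $y_0$, which gives the bound on $\mathcal R(f)$.

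Finally, $\mathrm{GC}(f,\mu)\le4^{d+1}m\|d\mu/dx\|_\infty/J$, and this is at most $\eta$ for large $J$. ∎

## Appendix B. Proof of Theorem 4.2

Let $p$ be the density of $\mu$. Choose $z_1<z_2<\cdots$ with $\mu[z_i,\infty)=2^{-i}$. We first prove the necessary half of Muckenhoupt's (1972) criterion, in the form

$$
2^{-i-1}\int_{z_1}^{z_{i+1}}\frac{dx}{p}\le2\rho.\tag{6}
$$

For $\eta>0$, let $u$ vanish to the left of $z_1$, have derivative $1/(p+\eta)$ on $[z_1,z_{i+1}]$, and equal $W=u(z_{i+1})$ afterwards. Then $\mathcal E(u)\le W$ and $\mathrm{Var}_\mu(u)\ge\frac12\,2^{-i-1}W^2$. Applying $\mathrm{PI}(\rho)$ and letting $\eta\to0$ proves (6).

Put $b=\sqrt{1+a\rho}$. Divide $[z_i,z_{i+1})$ into $N_i=\lceil b2^{i/2}\rceil\le2b2^{i/2}$ intervals of equal mass, and treat the left half-line in the same way. The resulting intervals $Q$ cover almost all of the mass, and

$$
\sum_Q\sqrt{\mu(Q)}\le2\sqrt b\sum_{i\ge1}2^{-i/4}\le11\sqrt b,\qquad
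\sum_Q\mu(Q)\int_Q\frac{dx}p\le\sum_{i\ge1}\frac{4\rho}{N_i}\le\frac{10\rho}b.\tag{7}
$$

Let $x_Q$ be the left endpoint of $Q$. For $x\in Q$ and $g\in\mathcal G$,

$$
g_y(x)=\langle g(x_Q),\mathbf e_y\rangle+\langle g',\Phi(x,y)\rangle_{L^2(\mu;\mathbb R^k)},\qquad\Phi(x,y)=\mathbf e_y\mathbf 1_{[x_Q,x]}/p.
$$

Here $\|g(x_Q)\|\le1$ and $\|g'\|^2\le8a$. By (7), $P\|\Phi\|^2\le10\rho/b$.

Every square-integrable Hilbert-valued function $F$ satisfies $\mathbb E\|(P-P_m)F\|\le\sqrt{P\|F\|^2/m}$. Applying this to $\Phi$ and to each $\mathbf 1_Q(x)\mathbf e_y$ gives

$$
\mathbb E\sup_{g\in\mathcal G}|(P-P_m)g_y(x)|\le\frac{11\sqrt b+\sqrt{80a\rho/b}}{\sqrt m}\le20\sqrt{\frac bm}.
$$

Changing one example changes the supremum by at most $1/m$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$. The theorem follows because the scores from Lemma 4.1 satisfy

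$$\mathbf 1_{\mathcal M(f(x),y)\le0}\le1-g_y(x)\le\mathbf 1_{\mathcal M(f(x),y)\le\gamma}.\qquad∎$$

## Appendix C. Proof of Theorem 1.1

We use the inequality of Bousquet (2002). For a countable class of $[0,1]$-valued functions with variances at most $\epsilon$, the variable $Z=\sup_h(P-P_m)h$ satisfies, with probability at least $1-e^{-t}$,

$$
Z\le\mathbb EZ+\sqrt{\frac{2t(\epsilon+2\mathbb EZ)}m}+\frac t{3m}\le2\mathbb EZ+\sqrt{\frac{2\epsilon t}m}+\frac{4t}{3m}.
$$

Apply it to $\{\theta_gh_g:g\in\mathcal G\}$ with $t=\log(1/\delta)$. The variance condition follows from (5). The class lies in a finite-dimensional space, so a countable dense subclass has the same supremum. Lemma 4.4 now gives $Z\le\Delta_N-1/m$ with probability at least $1-\delta$.

Given $f$ and $\gamma$, take $g$ from Lemma 4.1. Let $Q$ range over the $n$ cells of $K$. Events of probability zero are discarded below.

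*Part (a).* Use the events $Q\times[k]$, so that $N\le n$. By (2), the function $\mathcal M(f(\cdot),y)/\gamma$ varies by at most $2\lambda r=1/4$ on each cell. If it is nonpositive somewhere in $Q$, then $g_y\equiv0$ on $Q$. If it exceeds $1$ somewhere in $Q$, then $g_y\equiv1$ on $Q$. Therefore

$$
\mathcal R(f)\le Ph_g+\mu(K^c),\qquad P_mh_g\le\widehat{\mathcal R}_\gamma(f).
$$

*Part (b).* Use the events $Q\times\{y\}$, so that $N\le kn$. The tower property gives

$$Ph_g=\mathbb E[\mathbf 1_K(x)(1-g_y(x))]\ge\mathcal R(f)-\mu(K^c).$$

If $x_i\in Q$ and example $i$ is not counted by $\widehat{\mathcal R}_{\gamma,r}(f)$, then $g_{y_i}\equiv1$ on $Q$. Hence $P_mh_g\le\widehat{\mathcal R}_{\gamma,r}(f)$.

In both cases $P(\theta_gh_g)=\min\{Ph_g,\epsilon\}$ and $P_m(\theta_gh_g)\le P_mh_g$. Consequently

$$
\min\{\mathcal R(f),\epsilon\}\le P_mh_g+Z+\mu(K^c).\tag{8}
$$

Since $\mu(K^c)\le1/m$ and $\Delta_N$ is nondecreasing in $N$, both parts follow. ∎

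## Appendix D. Proofs of Theorem 1.2 and Proposition 4.6

In this appendix, $c$ and $C$ denote positive constants that depend only on $d$.

### D.1 Fitting sampling fluctuations

Let $X$ be a sum of independent centered variables bounded by $2$ in absolute value, and let $v=\mathbb EX^2>0$. Then $\mathbb EX^4\le3v^2+4v$. Hölder's inequality gives

$$
\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{v^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\tfrac16\min\{v,\sqrt v\}.\tag{9}
$$

For example, let the label be $1$ with probability $\epsilon/2$ and $2$ otherwise, independently of $x$. Apply (9) to the errors of the constant network $2\mathbf e_2$, with $\gamma=1$. For any $\mu$, this gives

$$
\Gamma(P)\ge\tfrac1{24}\min\{\epsilon,\sqrt{\epsilon/m}\}.\tag{10}
$$

Now let $Q_1,\dots,Q_N$ be axis-parallel cubes with disjoint interiors, centers $o_j$ and sides $s_j$. Let $I_j\subset H_j$ be the concentric open cubes of sides $s_j/4$ and $s_j/2$. The function

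$$b_j(x)=\min\{1,(2-8\|x-o_j\|_\infty/s_j)_+\}$$

equals $1$ on $I_j$ and vanishes outside $H_j$. Put

$$p_j=\mu(H_j),\qquad\kappa_j=\mathcal E(4b_j)=2^{10}s_j^{-2}\mu(H_j\setminus I_j).$$

**Lemma D.1.** *Suppose that $\lambda\ge32/\min_js_j$ and*

$$
\sum_jp_j\le\min\{\epsilon,\tfrac12\},\qquad\max_j\kappa_j\le\frac a2,\qquad\sum_j\kappa_j\min\{1,mp_j\}\le\frac a8.
$$

*Then some deterministic labeling satisfies*
$$\Gamma(P)\ge\frac1{24}\sum_j\min\Big\{\mu(I_j),\sqrt{\mu(I_j)/m}\Big\}.$$

*Proof.* For $J\subset[N]$, put $u_J=-2+4\sum_{j\in J}b_j$ and $f_J=(u_J,0,-3,\dots,-3)$. This is a ReLU network with $\mathrm{Lip}(f_J)\le\lambda$ and $\mathrm{GC}(f_J,\mu)=\sum_{j\in J}\kappa_j$.

Write $u=u_{[N]}$. Assign label $1$ where $u>1$ or $-1\le u\le0$, and label $2$ elsewhere. At each point, $u_J$ equals either $u$ or $-2$, so the margin of $f_J$ never lies in $(0,1]$. Its error indicator $\ell_J$ therefore equals its margin loss at $\gamma=1$. Errors occur only in the sets $H_j$, so $\mathcal R(f_J)\le\epsilon$.

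Let $\chi_j=\mathbf 1_{H_j}(\mathbf 1_{u>1}-\mathbf 1_{0<u\le1})$ and $\xi_j=(P_m-P)\chi_j$. Then $\ell_J=\ell_\emptyset-\sum_{j\in J}\chi_j$, and

$$
\mathcal R(f_J)-\widehat{\mathcal R}_1(f_J)=(P-P_m)\ell_\emptyset+\sum_{j\in J}\xi_j.\tag{11}
$$

Call $j$ *active* if $mp_j\ge1/2$ or if $H_j$ contains a sample point. Put $G_j=(\xi_j)_+\mathbf 1_{j\text{ active}}$. We claim that

$$\mathbb EG_j\ge\tfrac1{12}\min\Big\{\mu(I_j),\sqrt{\mu(I_j)/m}\Big\}.$$

If $mp_j\ge1/2$, this follows from (9), because $\mathrm{Var}(\chi_j)\ge P\chi_j^2(1-P\chi_j^2)\ge\mu(I_j)/2$. Otherwise, consider the event that $H_j$ contains exactly one sample point and that this point lies in $I_j$. Its probability is $m\mu(I_j)(1-p_j)^{m-1}\ge m\mu(I_j)/2$. On this event $G_j\ge1/(2m)$, which proves the claim.

Let $\Omega$ be the event that $\sum_{i\text{ active}}\kappa_i\le a$. Condition on the indices and positions of the sample points in $H_j$, which determine $G_j$. The other points are independent with law $\mu(\cdot\mid H_j^c)$. Each $i\ne j$ is thus active with conditional probability at most $\min\{1,2mp_i\}$.

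The sum of $\kappa_i$ over active $i\ne j$ therefore has conditional mean at most $a/4$. By Markov's inequality, it is at most $a/2$ with conditional probability at least $1/2$. As $\kappa_j\le a/2$, we obtain $\mathbb E[G_j\mathbf 1_\Omega]\ge\mathbb EG_j/2$.

Choose $J=\{j:G_j>0\}$ on $\Omega$, and $J=\emptyset$ otherwise. Then $f_J$ is always admissible. Taking expectations in (11), whose first term has mean zero, completes the proof. ∎

### D.2 Distributions with prescribed bounds on their Poincaré constants

Put $A=2\cdot4^d$.

**Lemma D.2.** *Let $d\ge2$, and let $\tau_1\ge\tau_2\ge\cdots$ satisfy $\tau_j\ge j^{-2/d}$. Suppose that the $Q_j$ are dyadic subcubes of $[0,1]^d$ with $s_j^2\le\tau_j$, and let $\alpha_j\in(0,1]$. Let $\mu$ have density on $[0,1]^d$ proportional to*

$$
w=\begin{cases}\alpha_j&\text{on }I_j,\\ \alpha_js_j^2/\tau_j&\text{on }H_j\setminus I_j,\\ 1&\text{elsewhere.}\end{cases}
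$$

*Then $\rho_l(\mu)\le C_0\,\tau_{\lfloor l/A\rfloor+1}$ for all $l\ge1$, where $C_0\ge1$ depends only on $d$.*

*Proof.* Normalization does not affect Definition 3.1, so we work with $\mathcal E_w(u)=\int\|\nabla u\|^2w\,dx$. Note that $w\le1$.

Since $d\ge2$, the interior of $Q_i\setminus H_i$ is a connected Lipschitz domain. Subtract the mean of $u$ on this domain, apply the Sobolev extension theorem and the classical Poincaré inequality, and add the mean back. This extends $u|_{Q_i\setminus H_i}$ to a function $\tilde u\in W^{1,2}(Q_i)$ with

$$\int_{Q_i}\|\nabla\tilde u\|^2dx\le C\int_{Q_i\setminus H_i}\|\nabla u\|^2dx.$$

By scaling, $C$ is independent of $s_i$. Do this in every cube, and keep $\tilde u=u$ elsewhere. Then $v=u-\tilde u$ vanishes outside the sets $H_i$, and

$$
\int_{[0,1]^d}\|\nabla\tilde u\|^2dx+\mathcal E_w(v)\le C\,\mathcal E_w(u).\tag{12}
$$

On $H_i$ we have $\alpha_is_i^2/\tau_i\le w\le\alpha_i$. The Poincaré inequality for functions with zero boundary values gives

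$$
\int_{H_i}v^2w\,dx\le\alpha_is_i^2\int_{H_i}\|\nabla v\|^2dx\le\tau_i\int_{H_i}\|\nabla v\|^2w\,dx.\tag{13}
$$

Let $j=\lfloor l/A\rfloor$. If $j=0$, approximate $\tilde u$ by its Lebesgue mean and $v$ by zero. By (12) and (13), the squared error is at most $C\tau_1\mathcal E_w(u)$.

If $j\ge1$, choose a power of two $\zeta$ with $\frac12j^{-1/d}<\zeta\le j^{-1/d}$. We approximate as follows.

- Replace $\tilde u$ by its Lebesgue averages on the dyadic grid of side $\zeta$.
- For $i\le\min\{j,N\}$, split $H_i$ into dyadic cubes of side $\min\{s_i/8,\zeta\}$, and replace $v$ by its averages on them. The weight $w$ is almost everywhere constant on each of these cubes.
- On the remaining $H_i$, replace $v$ by zero.

The approximant lies in a fixed space of dimension at most $2\zeta^{-d}+4^dj\le Aj\le l$. By the Poincaré inequality on cubes, (12) and (13), its squared error in $L^2(w\,dx)$ is at most $C(\zeta^2+\tau_{j+1})\mathcal E_w(u)$. Finally, $\zeta^2\le j^{-2/d}\le2\tau_{j+1}$. ∎

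### D.3 Proof of Theorem 1.2

Write $\Psi=\sum_{0\le j<\lambda^d}\min\{\epsilon,a\sigma_j\}$. The summands are nonincreasing, so multiplying the number of terms by a constant changes the sum by at most a constant factor.

**Upper bound.** Take $K=[0,1]^d$ and $n=\lceil8\sqrt d\,\lambda\rceil^d$. Inequality (8) and Lemma 4.4 give $\Gamma(P)\le8.1\sqrt{\Psi_n/m}\le C\sqrt{\Psi/m}$. The bound $\Gamma(P)\le\epsilon$ is immediate.

**Reduction of the lower bound.** Define

$$
\tau_j=A\sigma_{Aj},\qquad\vartheta=(C_0A)^{-1/2},\qquad N=\Big\lfloor\tfrac13(\vartheta\lambda/64)^d\Big\rfloor,\qquad T_0=\sum_{j=1}^N\min\{\epsilon,a\tau_j\}.
$$

Then $\tau_j\ge j^{-2/d}$ and $\lceil\lambda^d\rceil\le C(N+1)$. Grouping the terms of $\Psi$ into blocks of length $A$ gives $\Psi\le C(\epsilon+T_0)$.

The uniform distribution on the cube is admissible. Indeed, averaging over $\lfloor j^{1/d}\rfloor^d$ equal subcubes shows that its constants satisfy $\rho_j\le4\pi^{-2}j^{-2/d}$. If $T_0\le\epsilon$ or $m\epsilon\le1$, the lower bound therefore follows from (10). From now on assume $T_0>\epsilon$ and $m\epsilon>1$, so that $T_0\ge c\Psi$.

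**Choice of masses.** For $j\le N$, set

$$
T=\min\{T_0,m\epsilon^2\},\qquad t_j=\frac T{T_0}\min\{\epsilon,a\tau_j\},\qquad q_j=\max\Big\{\frac{t_j^2}T,\frac{t_j}{\sqrt{mT}}\Big\}.
$$

We have $\sum_jt_j=T$ and $mT>1$, so $q_j\le t_j$. The $q_j$ are nonincreasing, and $\sum_jq_j\le\epsilon+\sqrt{T/m}\le2\epsilon$. In particular, $q_j\le2/j$.

With $z=t_j\sqrt{m/T}$, we have $mq_j=\max\{z^2,z\}$. Checking the cases $z\ge1$ and $z<1$ gives

$$
q_j\min\{1,mq_j\}=\frac{t_j^2}T,\qquad\min\Big\{q_j,\sqrt{q_j/m}\Big\}=\frac{t_j}{\sqrt{mT}}.\tag{14}
$$

**Choice of cubes.** Let $s_j$ be the largest power of two with $s_j^d\le\frac13\max\{q_j,1/N\}$. Then

$$\sum_js_j^d\le1,\qquad s_j^2\le j^{-2/d}\le\tau_j,\qquad32/s_j\le64(3N)^{1/d}\le\vartheta\lambda.$$

Dyadic cubes of these sides can be packed into $[0,1]^d$ by placing them in order of decreasing size.

Let $\beta=2^{-14-d}\vartheta^2$ and $\alpha_j=\beta q_j/s_j^d$, so that $\alpha_j\le3\cdot2^d\beta\le1$. Take $\mu$ from Lemma D.2. Since $A(\lfloor l/A\rfloor+1)\ge l$, it satisfies $\rho_l(\mu)\le\vartheta^{-2}\sigma_l$ for every $l\ge1$.

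**Verification.** The integral of $w$ lies in $[\frac12,1]$. Using $t_j\le a\tau_j$, we find

$$
\mu(I_j)\ge4^{-d}\beta q_j,\qquad p_j\le\beta q_j,\qquad\kappa_j\le\frac{2^{11}\beta q_j}{\tau_j}\le\frac{\vartheta^2a}8\cdot\frac{q_j}{t_j}.
$$

Hence $\sum_jp_j\le2\beta\epsilon$ and $\max_j\kappa_j\le\vartheta^2a/8$. By (14),

$$\sum_j\kappa_j\min\{1,mp_j\}\le\frac{\vartheta^2a}8\sum_j\frac{t_j}T=\frac{\vartheta^2a}8.$$

Lemma D.1 thus applies with $(\vartheta^2a,\vartheta\lambda)$ in place of $(a,\lambda)$. By (14) again, it gives an expected gap of at least

$$
c\sum_j\frac{t_j}{\sqrt{mT}}=c\sqrt{T/m}\ge c'\min\{\epsilon,\sqrt{\Psi/m}\}.
$$

Finally, rescale the inputs by $x\mapsto\vartheta x$. This multiplies each $\rho_l$ by $\vartheta^2$, geometric complexities by $\vartheta^{-2}$ and Lipschitz constants by $\vartheta^{-1}$. It leaves all losses unchanged and keeps the inputs in the unit cube. The rescaled distribution and networks satisfy all the constraints of the theorem. ∎

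### D.4 Proof of Proposition 4.6

*Part (i).* Let $N=\min\{m,\lfloor\sqrt a/46\rfloor\}$. If $N=0$, use (10). Otherwise divide $[0,1]$ into $N$ equal intervals. Then $p_j=1/(2N)$, $\mu(I_j)=1/(4N)$ and $\kappa_j=256N$. We have $256N^2\le a/8$ and $32N\le\lambda$, so Lemma D.1 gives $\Gamma(P)\ge c\sqrt{N/m}$.

To refute (1), take $k=2$ and $a=\lambda^2=m$. The admissible networks $f_J$ form a fixed finite family with $\|f_J\|\le2$, and the largest gap in this family has mean at least $cm^{-1/4}$. By McDiarmid's inequality, this gap is at least $cm^{-1/4}/2$ with probability tending to one. With $\gamma=1$, $a_1=m$, $a_2=2$ and $\delta=1/2$, inequality (1) would bound it by $O(m^{-1/2})$.

*Part (ii).* Put

$$D=\sqrt{a\lambda^{d-2}/m},\qquad v=\max\{a/\lambda^2,D\}\in[m^{-1/2},1],\qquad\Lambda=\sqrt{\log em}.$$

Let $\beta>0$ be a small constant depending only on $d$. A point at which the Gaussian density equals $\beta v$ has norm at most $C\Lambda$. On a cube of side $c/\Lambda\le1$ around this point, the density stays within a factor $2$ of $\beta v$.

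Pack this cube with a maximal grid of cubes of side $s=32/\lambda$. If none fits, then $\lambda\le C\Lambda$ and $D\le C\Lambda^{d/2}/\sqrt m$, so (10) suffices.

Otherwise their number $N$ satisfies $c\Lambda^{-d}\le Ns^d\le1$. We have $p_j\le\beta vs^d$ and $\kappa_j\le\lambda^2p_j$. Hence $\sum_jp_j\le\beta$ and $\kappa_j\le32^d\beta a$, and

$$
\sum_j\kappa_j\min\{1,mp_j\}\le32^d\beta\min\{v\lambda^2,\ mv^2\lambda^{2-d}\}\le32^d\beta a.
$$

For sufficiently small $\beta$, Lemma D.1 applies. Since $\mu(I_j)\ge cvs^d$, it gives

$$
\Gamma(P)\ge c\Lambda^{-d}\min\Big\{v,\sqrt{v\lambda^d/m}\Big\}\ge c\Lambda^{-d}D.\qquad∎
$$
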